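# The Order of Frequencies in Fully Trained Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frequency Principle (F-Principle) says that a neural network learns low frequencies before high ones. Outside linearized models, the existing theory mainly shows that high frequencies are slow. We prove the ordering itself. If a fully trained network with one hidden layer has acquired a high frequency throughout a region, then it has already fitted the much lower frequencies of the same direction there. The theorem covers any width, input dimension, target and data measure, the usual activation functions, and inner weights of any initial scale. It assumes neither lazy training, nor convergence, nor a bounded trajectory. We also determine how far the ordering extends. For ReLU networks on an interval with a strictly convex loss of the residual, it is a general law if and only if there is one hidden layer and the loss is quadratic. At larger depth, it holds in the final stage when no neuron folds the input. A single fold can make a network learn an arbitrarily high frequency and never learn a linear function.

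## 1 Introduction

Deep neural networks (DNNs) are trained by gradient methods on non-convex losses, and little is known about the functions they pass through. One of the few regularities seen across many experiments is the *Frequency Principle*, or spectral bias: low frequencies of the target are fitted first [13, 17, 18]. It has guided both explanations of generalization and the design of algorithms; see the survey [16].

Rigorous results are mainly of two kinds. The first kind treats linear or linearized training, such as the neural tangent kernel regime [2, 5] or a fixed basis [14]. There the order can be read from the spectrum of a fixed operator. The second kind treats nonlinear networks and shows that high frequencies are hard. Luo, Ma, Xu and Zhang [10] bound the share of high frequencies in the change of the loss, for general depths, activations, densities and losses. They assume a bounded trajectory, and their constants depend on it. Zhang, Zhao, Zhong and Zhou [20] bound learning times from below for shallow ReLU networks. Nakhleh and Nowak [12] show that high frequencies require large norm at every depth. Such results do not give an order, because nonlinear training might stall on the low frequencies too. Violations of an instantaneous form of the principle are reported in [19].

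It may therefore seem that a proof of the ordering must wait for a quantitative theory of global convergence. In this work we avoid that problem. A network with one hidden layer can oscillate throughout a region only if it has sharp neurons throughout that region. The gradients of their output weights measure the cumulative residual, and energy dissipation forces these gradients to be small. Thus the neurons that represent a high frequency also remove the low-frequency error.

This gives the ordering at every stage of training (Theorem 1). For ReLU on an interval, it gives an inequality with absolute constants at every parameter, and hence for every optimizer (Theorem 2). A version holds at any depth when no neuron folds the input (Theorem 3). The ordering fails with a second hidden layer, and it fails for every non-quadratic strictly convex loss of the residual (Theorem 4). So, of the four kinds of generality considered in [10], the ordering extends to general data and the usual activations, but not to general depths or losses. To our knowledge, Theorem 1 is the first ordering theorem for fully trained networks with arbitrary targets and widths.

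Several ingredients are borrowed. The spline view of shallow networks is developed in [15], and orthogonality of the residual at their critical points is used in [6]. The idea that oscillation forces approximation power has a classical analogue for Markov systems [4]. We also use the balance law of [8], the repeated averaging of [9, §1.3], lazy training [7], and folding [11]. Our counterexamples build on the parity obstruction of [2] and on the characterization of losses minimized by the mean [1].

## 2 Preliminaries

### 2.1 Deep Neural Networks

A network with $H-1$ hidden layers is defined by $h^{(0)}(x)=x\in\mathbb R^d$ and
$$h^{(l)}=\sigma(W^{(l)}h^{(l-1)}+b^{(l)})\quad(1\le l\le H-1),\qquad h(x,\theta)=a\cdot h^{(H-1)}(x)+\beta .$$
The arguments of $\sigma$ are the *pre-activations*. The vector $\theta$ collects all weights and biases, and $|\cdot|$ is the Euclidean norm. For $H=2$ we write
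$$h(x,\theta)=\sum_{j=1}^n a_j\varphi_{v_j}(x)+\beta,\qquad \varphi_v(x)=\sigma(w\cdot x+b),\quad v=(w,b).$$

### 2.2 Loss Function and Training Dynamics

Let $\mu$ be any probability measure on the closed unit ball; an empirical measure is allowed. For a target $f$, set
$$L(\theta)=\int\ell(h(x,\theta),f(x))\,d\mu,\qquad g(x,\theta)=\partial_1\ell(h(x,\theta),f(x)),$$
$$G(\theta)=\int|g|\,d\mu,\qquad \hat g(\xi)=\int g(x,\theta)\exp(-2\pi i\,\xi\cdot x)\,d\mu .$$
For the mean-squared error (MSE), $g=2(h-f)$. For the cross-entropy, $g$ is the error in the predicted probability.

A *trajectory* is a locally absolutely continuous solution of
$$\dot\theta=-\int g\,\nabla_\theta h\,d\mu,\qquad\theta(0)=\theta_0 .$$
When a pre-activation lies at a corner of $\sigma$, the vector $\nabla_\theta h$ may be any convex combination of those that backpropagation returns with one-sided derivatives (cf. [3]). Our results hold for every trajectory. We write $L_0=L(\theta_0)$.

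### 2.3 Assumptions

The following two assumptions are in force throughout.

**Assumption 1 (activation).** The function $\sigma$ is Lipschitz. There are $q\in\{0,1\}$ and $\gamma_+\ne\gamma_-$ such that, with $\sigma_\infty(z)=\gamma_\pm z^q$ for $\pm z>0$, one of the following holds.

(i) $q=1$ and $\sigma=\sigma_\infty$. In this case put $\iota=0$ and $\vartheta=1$.

(ii) $|\sigma(z)-\sigma_\infty(z)|\le C(1+|z|)^{q-1}$ for real $z\neq0$. Moreover, for some $\vartheta\in(0,1]$, $\sigma$ extends holomorphically to $\{|\operatorname{Im}z|<\vartheta(1+|\operatorname{Re}z|)\}$ with $|\sigma(z)|\le C(1+|z|)$. In this case put $\iota=1$.

**Assumption 2 (loss).** The function $\ell\ge0$ is $C^1$ in its first argument, $|\partial_1\ell|\le A(1+\ell)$, and $L_0<\infty$.

**Example 1.** ReLU and leaky ReLU satisfy (i). The functions tanh and sigmoid satisfy (ii) with $q=0$. Softplus, SiLU and GELU satisfy (ii) with $q=1$. Assumption 2 holds for the $L^p$ losses with $1<p<\infty$ and for the cross-entropy.

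### 2.4 Regularity

We first record the standard facts about the flow that we need.

**Lemma 1.** Along a trajectory, $dL/dt=-|\dot\theta|^2$ for almost every $t$. Consequently,
$$|\theta(t)-\theta(s)|^2\le |t-s|L_0,\qquad G(\theta(t))\le A(1+L_0).$$
If $H=2$ and $\iota=0$, then each $a_j^2-|v_j|^2$ is constant.

*Proof.* Assumption 2 gives
$$1+\ell(z',y)\le \exp(A|z-z'|)\,(1+\ell(z,y)),\tag{1}$$
which justifies differentiation under the integral. For fixed $x$, each pre-activation is absolutely continuous in $t$, so its derivative vanishes almost everywhere on its zero set. The chain rule therefore holds for almost every $t$, whatever is chosen at corners. Fubini's theorem gives the first claim, and the Cauchy–Schwarz inequality gives the displacement bound. The bound on $G$ follows from Assumption 2. Finally, $z\sigma'(z)=\sigma(z)$ implies $a_j\dot a_j=v_j\cdot\dot v_j$. ∎

Next we measure oscillation along a unit vector $e$. Complete $e$ to an orthonormal basis $e,e_2,\dots,e_d$. Fix $r\in(0,1]$ and an integer $m\ge2$. Let $Y=\sum_{i\ge2}Y_ie_i$, where the $Y_i$ are independent and each is a sum of $m$ independent uniform variables on $[-r/m,r/m]$. For a function $\varphi$ on $\mathbb R^d$ and an interval $J$, define
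$$\bar\varphi(s)=\mathbb E\,\varphi(se+Y),\qquad \operatorname{osc}_J(\varphi)=\inf_{\deg P<m}\ \sup_{J}|\bar\varphi-P| ,$$
where $P$ ranges over polynomials. This seminorm involves only the values of $\varphi$ in the tube $\{|e_i\cdot x|\le r,\ i\ge2\}$. When $d=1$, we have $\bar\varphi=\varphi$.

Let $J\subset[-1,1]$ have center $s_J$ and length $\lambda\le1$. Write $w=w_ee+w_\perp$ with $w_\perp\perp e$, and put $c_0=\min\{\vartheta/16,\ r/(9d)\}$. We call the neuron $v=(w,b)$ *sharp at $J$* if
$$\lambda|w_e|>c_0\big(\iota+|w_es_J+b|+|w_\perp|\big).\tag{2}$$
Its *amplitude* is $\alpha(v)=(\lambda|w_e|)^q$, understood as $1$ if $q=0$.

**Lemma 2.** There is $C=C(\sigma,d)$ such that the following hold.

(a) $\operatorname{osc}_J(\varphi_v)\le C\alpha(v)$ for every $v$.

(b) If $v$ is not sharp at $J$, then $\operatorname{osc}_J(\varphi_v)\le C(1+|v|)2^{-m}$. If in addition $d=1$ and $\iota=0$, then $\operatorname{osc}_J(\varphi_v)=0$.

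*Proof.* Part (a) holds because $\sigma$ is bounded when $q=0$ and Lipschitz when $q=1$. For (b), put $z_0=w_es_J+b$ and $\varrho=\iota+|z_0|$.

Suppose first that $\varrho\ge2\sqrt d\,|w_\perp|$. Then $\lambda|w_e|\le2c_0\varrho\le\vartheta\varrho/8$, and we may assume $\varrho>0$. For every value of $Y$, the point $y=z_0+w_\perp\cdot Y$ satisfies $\iota+|y|\ge\varrho/2$. Hence $\sigma$ extends holomorphically to the disc of radius $\vartheta\varrho/4$ about $y$, where it is bounded by $C(1+|v|)$. So $\bar\varphi_v$ extends, with the same bound, to $|s-s_J|\le\lambda$. By Cauchy's estimates, its Taylor polynomial of degree $m-1$ has error at most $C(1+|v|)2^{-m}$ on $J$. If $\iota=0$, then $\sigma$ is linear on each of these discs and the error is zero. When $d=1$, only this case occurs.

Suppose next that $\varrho<2\sqrt d\,|w_\perp|$. Choose $i\ge2$ such that $w_i=w\cdot e_i$ satisfies $|w_i|\ge|w_\perp|/\sqrt d$. Then $\lambda|w_e|\le3dc_0|w_i|$. Each of the $m$ uniform averages in $Y_i$ turns one derivative into a difference quotient. Therefore, on $J$,
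$$|\bar\varphi_v^{(m)}|\le C(1+|v|)\Big(\frac{m|w_e|}{r|w_i|}\Big)^m .$$
Since $m^m/m!\le3^m$, the Taylor remainder is at most $C(1+|v|)2^{-m}(9dc_0/r)^m$. The choice of $c_0$ completes the proof. ∎

## 3 Main Results

### 3.1 Characterization of F-Principle

We need to say when a high frequency has been acquired and when the low frequencies have been fitted.

Fix an interval $I=[s_-,s_+]\subset[-1,1]$, a scale $\lambda\in(0,1]$ and an amplitude $\delta>0$. The *cells* are the intervals $[s_-+i\lambda,\,s_-+(i+1)\lambda]$ contained in $I$. A cell $J$ is *learned at time $T$* if
$$\operatorname{osc}_J\big(h(\cdot,\theta(T))\big)\ge\operatorname{osc}_J\big(h(\cdot,\theta_0)\big)+\delta .$$

**Example 2.** Let $\lambda=(m+1)/(2\eta)$. Suppose that on the part of the tube over $I$,
$$h(x,\theta(T))=2\delta\cos(2\pi\eta\,e\cdot x+\phi)+h_1(x)+h_2(x),$$
where $|h_2|\le\delta/2$, and where $h_1$ and $h(\cdot,\theta_0)$ have Lipschitz constant at most $\delta/(2\lambda)$. Each cell contains $m+1$ alternating extrema of the cosine, so the first term has oscillation at least $2\delta$. Hence every cell is learned. The low-frequency part $h_1$ need not be related to the target. Also, $2\delta$ may be a small fraction of the target's amplitude at frequency $\eta e$.

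For the low frequencies we use the cumulative residual
$$\mathcal E(\theta)=\sup_{s,s'\in I}\Big|\int_{\{s<e\cdot x\le s'\}}g\,d\mu\Big| .$$
It controls all low frequencies along $e$ at once. For instance, if $e\cdot x\in(s_-,s_+]$ almost surely, then integration by parts gives
$$|\hat g(ke)|\le(1+4\pi|k|)\,\mathcal E(\theta),\qquad k\in\mathbb R.\tag{3}$$
We also need the residual mass of a thin slab,
$$\kappa(u)=\sup_{t\ge0}\ \sup_{s}\int_{\{s\le e\cdot x\le s+u\}}|g(x,\theta(t))|\,d\mu .$$
For the MSE, the Cauchy–Schwarz inequality gives
$$\kappa(u)^2\le4L_0\sup_s\mu\{s\le e\cdot x\le s+u\}.\tag{4}$$

### 3.2 Main Theorems

**One Hidden Layer**

**Theorem 1 (ordering at every stage).** Let $H=2$, $L_0\le R$ and $|a(0)|\le R$. There is a constant $C$, depending only on $\sigma,A,d,r,R,\delta$, with the following property. Let $T>0$, $\sqrt\lambda\le u\le|I|$, and
$$m\ge C\log(2+n+|\theta_0|+T).\tag{5}$$
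Suppose that every closed subinterval of $I$ of length $u$ contains at least $u/(2\lambda)$ cells learned at time $T$. Then, with $\tau=\min\{T,1\}$,
$$\frac1\tau\int_{T-\tau}^{T}\mathcal E(\theta(t))\,dt\le C\big(\lambda^{1/4}+\kappa(u)\big).$$
If $d=1$ and $\iota=0$, condition (5) is unnecessary and $m=2$ is allowed.

Taking $u=\sqrt\lambda$ and using (3) and (4), we obtain the familiar form of the principle.

**Corollary 1.** In Theorem 1, take the MSE, and suppose that $e\cdot x$ has a bounded density supported in $I$. If the network has acquired the frequency $\eta e$ at time $T$, as in Example 2, then at some time $t\le T$,
$$|\hat g(ke)|\le C(1+|k|)(m/\eta)^{1/4}\qquad\text{for all }k\in\mathbb R.$$
Here $C$ also depends on the bound for the density.

For ReLU on an interval, the range of $k$ extends to a fixed fraction of $\eta$. Put
$$\Gamma(\theta)=\sum_j|a_j\,\partial_{a_j}L(\theta)| .$$

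**Theorem 2 (an inequality at every parameter).** Let $H=2$, $d=1$, $\sigma=\mathrm{ReLU}$, $m=2$, $I=[-1,1]$ and $\lambda=2/(5N)$ with $N\in\mathbb N$. If $\operatorname{osc}_J(h(\cdot,\theta))\ge\delta$ for every cell $J$, then
$$|\hat g(k)|\le|\hat g(0)|+34\pi|k|\lambda\big(G(\theta)+\Gamma(\theta)/\delta\big),\qquad k\in\mathbb R .$$
Moreover, along every trajectory with $L_0>0$,
$$\int_0^\infty\Big(|\hat g(0)|^2+\frac{\Gamma^2}{2|a(0)|^2+2tL_0}\Big)dt\le L_0 .\tag{6}$$

Thus, for each $\varepsilon>0$, the times $t\ge1$ at which $|\hat g(0)|+\Gamma>\varepsilon$ form a set of finite measure for $dt/t$. This holds even if the parameters diverge.

**Any Depth without Folds**

For $d=1$, call $\theta$ *unfolded* if every hidden pre-activation has at most one zero in $[-1,1]$.

**Theorem 3 (ordering in the final stage).** Let $H\ge2$, $d=1$, $\sigma=\mathrm{ReLU}$, $m=2$, $I=[-1,1]$ and $\lambda=2/N$ with $N\in\mathbb N$. Suppose that $\mu$ has no atoms, that $\theta$ is unfolded with $|\theta|\le R$, and that $\operatorname{osc}_J(h(\cdot,\theta))\ge\delta$ for every cell $J$. Then
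$$|\hat g(k)|\le|\nabla L|+2\pi|k|\lambda\big(G+C\lambda|\nabla L|/\delta\big),\qquad k\in\mathbb R,$$
where $C$ depends only on $H$ and $R$. At a critical point, $|\hat g(k)|\le2\pi|k|\lambda G$.

On a bounded trajectory, which is the setting of [10], Lemma 1 makes the gradient terms arbitrarily small outside a set of times of finite measure.

**Failure for General Depths and Losses**

Now let $d=1$ and $\sigma=\mathrm{ReLU}$, and let $\mu$ be uniform on $[-1,1]$. Let $\ell(z,y)=\ell_0(z-y)$, where $\ell_0$ is strictly convex and $\ell_0(0)=0$. We measure the low-frequency error of the output by
$$\mathcal E_0(\theta)=\sup_{s<s'}\Big|\int_{(s,s']}(h-f)\,d\mu\Big| .$$
Let $\Lambda$ be the $1$-periodic triangle wave with $\Lambda(y)=1-4|y|$ for $|y|\le\frac12$. For $\eta\in\mathbb N$, the function $\Lambda_\eta(x)=\Lambda(\eta x)$ has no frequency below $\eta$.

**Theorem 4 (reversal of the order).**

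*(depth)* Take the MSE, $H\ge3$ and $f(x)=\Lambda_\eta(x)+\varepsilon x$, where $\varepsilon>0$ is sufficiently small and $\eta\ge\eta_0(\varepsilon)$. There are widths, a time $T$ and a nonempty open set of initial parameters with $|a(0)|\le1$, from which every trajectory satisfies
$$\|h(\cdot,\theta_0)\|_\infty\le\frac1\eta,\qquad\|h(\cdot,\theta(T))-\Lambda_\eta\|_\infty\le\frac1\eta,\qquad\min_{t\le T}\mathcal E_0(\theta(t))\ge\frac{\varepsilon}{100}.$$
If $H\ge4$, the reversal is permanent: for all $t\ge T$,
$$\|h(\cdot,\theta(t))-\Lambda_\eta\|_{L^2(\mu)}\le2\varepsilon,\qquad\mathcal E_0(\theta(t))\ge\varepsilon/100 .$$

*(loss)* Let $H\ge2$, and suppose that $\ell_0$ is not quadratic. There is $\varepsilon>0$ with the following property. For each $\eta$ there are a target with $\|f\|_\infty\le1/\varepsilon$, widths, a time $T$ and a nonempty open set of initial parameters with $|a(0)|\le1$, from which every trajectory satisfies
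$$\|h(\cdot,\theta_0)\|_\infty\le\frac1\eta,\qquad\|h(\cdot,\theta(T))-\varepsilon\Lambda_\eta\|_\infty\le\frac1\eta,\qquad\min_{t\le T}\mathcal E_0(\theta(t))\ge\varepsilon .$$
The target is the sum of a constant, $\varepsilon\Lambda_\eta$, and a component of much higher frequency.

In this setting, take $I=[-1,1]$ and $m=2$. Call the pair $(H,\ell_0)$ *ordered* if, for all $\delta,R,\varepsilon>0$, there is $\lambda_0>0$ such that the following holds for all $\lambda\le\lambda_0$, all widths, all targets, and all trajectories with $L_0,|a(0)|\le R$:

> If every cell is learned at time $T$, then $\mathcal E_0(\theta(t))\le\varepsilon$ for some $t\le T$.

**Corollary 2 (classification).** The pair $(H,\ell_0)$ is ordered if and only if $H=2$ and $\ell_0$ is quadratic.

*Proof.* For a quadratic loss, $\mathcal E$ is a constant multiple of $\mathcal E_0$. Theorem 1 and (4) then give sufficiency. For necessity, apply Theorem 4 with $\lambda=3/(2\eta)$ and $\eta\to\infty$. Every cell contains three alternating extrema of $\Lambda_\eta$, so every cell is learned with $\delta$ independent of $\eta$. The initial loss is also bounded independently of $\eta$. ∎

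### 3.3 Discussion and Illustrations

Consider the standard experiment in which a ReLU network with one hidden layer fits $\sin2\pi x+\sin2\pi\eta x$ under the MSE. By the time the network shows one percent of the second term across the interval, the error in the first term has already been $O(\eta^{-1/4})$. This holds however long training has taken and however far the weights have moved.

The bound on $|a(0)|$ is mild. It holds uniformly in the width, with high probability, when the output weights have mean zero and variance $O(1/n)$. It also holds for small or zero output weights. Apart from the initial loss, the inner weights enter Theorem 1 only through the logarithm in (5).

For a general loss, Theorem 1 orders the frequencies of $g$. For the $L^4$ loss used in the experiments of [10], these are the frequencies of $(h-f)^3$. Theorem 4 shows that they cannot be replaced by those of $h-f$.

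The results have three limits. Theorem 1 does not claim that a high frequency is ever learned. We do not claim that the exponent $1/4$ is optimal. The open sets in Theorem 4 have positive probability under any nondegenerate Gaussian initialization, but this probability may be very small. Whether wide deep networks obey the ordering with high probability beyond the kernel regime is not settled here.

## 4 Proof of Theorems

Let $\nu$ be the image of the signed measure $g\,d\mu$ under $x\mapsto e\cdot x$, and put $U(s)=\nu((s,\infty))$. Then
$$\nu(\mathbb R)=\hat g(0)=\partial_\beta L,\qquad|\nu|(\mathbb R)\le G,\qquad\mathcal E=\sup_{s,s'\in I}|U(s)-U(s')| .$$
For $\psi\in C^1[-1,1]$, Fubini's theorem gives
$$\int\psi\,d\nu=\psi(-1)\hat g(0)+\int_{-1}^1\psi'(s)U(s)\,ds .\tag{7}$$

### 4.1 F-Principle: Every Stage (Theorem 1)

In this subsection, $C$ and $c$ are positive constants with the dependence stated in Theorem 1. Sharpness and the amplitudes $\alpha_j=\alpha(v_j(T))$ always refer to time $T$. For $t\in[T-\tau,T]$, set
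$$V_j(t)=\int g(x,\theta(t))\,\varphi_{v_j(T)}(x)\,d\mu,\qquad K(t)^2=1+\tau|\nabla_aL(\theta(t))|^2 .$$
By Lemma 1, the mean of $K^2$ over $[T-\tau,T]$ is at most $1+R$.

The main step finds a sharp neuron that is almost orthogonal to the residual.

**Lemma 3.** Given $M\ge1$ learned cells and $t\in[T-\tau,T]$, there is a neuron $j$, sharp at one of these cells, such that
$$|V_j(t)|\le C\alpha_jK(t)(M\lambda^q)^{-1/2}.$$

*Proof.* We have $|V_j(t)-\partial_{a_j}L(\theta(t))|\le C|v_j(T)-v_j(t)|$. Lemma 1 therefore gives $\sum_jV_j(t)^2\le CK(t)^2/\tau$. Let $S$ be the set of neurons sharp at one or more of the given cells, and put $Q=\sum_{j\in S}\alpha_j^2$. It suffices to prove
$$Q\ge cM\lambda^q/\tau .\tag{8}$$

By (2), a neuron sharp at $J$ satisfies $|s_J+b/w_e|<\lambda/c_0$ and $|v|\le C|w_e|$. In particular, it is sharp at no more than $C$ cells.

Let $\tilde a$ be either $a(T)$ or $a(T)-a(0)$, and put $\tilde h=\sum_j\tilde a_j\varphi_{v_j(T)}$. Both $|\tilde a|$ and $|\theta(T)|$ are at most $|\theta_0|+\sqrt{RT}$. By Lemma 2(b) and (5), the neurons that are not sharp at $J$ contribute at most
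$$C2^{-m}|\tilde a|\big(\sqrt n+|\theta(T)|\big)\le\delta/4$$
to $\operatorname{osc}_J(\tilde h)$. If $d=1$ and $\iota=0$, they contribute nothing.

Suppose that $\operatorname{osc}_J(\tilde h)\ge\delta/2$ for all the given cells. Then each of these cells has a sharp neuron. Summing Lemma 2(a) over the cells gives
$$\sum_{j\in S}|\tilde a_j|\alpha_j\ge cM .\tag{9}$$

*Small $T$.* Take $\tilde a=a(T)-a(0)$. Up to an additive constant, $h(\cdot,\theta(T))-h(\cdot,\theta_0)-\tilde h$ equals
$$\sum_ja_j(0)\big(\varphi_{v_j(T)}-\varphi_{v_j(0)}\big).$$
On the tube over $I$, this is at most $C\sqrt T$ in absolute value. Choose $T_0\le1$ with $C\sqrt{T_0}\le\delta/2$. For $T\le T_0$, inequality (9) applies and gives $cM\le\sqrt{RTQ}$. Since $\tau=T$, this proves (8).

*Large $T$.* If $T>T_0$, then $\tau\ge T_0$. Take $\tilde a=a(T)$, for which $\operatorname{osc}_J(\tilde h)\ge\delta$.

If $\iota=1$, then $|S|\ge cM$, and $\alpha_j\ge c_0$ on $S$ by (2). Hence $Q\ge cM$.

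If $\iota=0$, the balance law in Lemma 1 gives, for $j\in S$,
$$|a_j(T)|\le|a_j(0)|+|v_j(T)|\le|a_j(0)|+C\alpha_j/\lambda .$$
Now (9) yields $cM\le R\sqrt Q+CQ/\lambda$. Thus $Q\ge c\min\{M^2,M\lambda\}=cM\lambda$. In both cases (8) follows. ∎

**Proof of Theorem 1.** Since $\mathcal E\le A(1+R)$, we may assume that $\lambda$ is small. Then $u/\lambda\ge\lambda^{-1/2}$ is large. Fix $t\in[T-\tau,T]$, and evaluate $\nu$, $U$ and $K$ at time $t$. For $\omega\in\{+,-\}$, define
$$S_\omega(s)=\gamma_\omega U(s)+\gamma_{-\omega}\big(\hat g(0)-U(s)\big)=(\gamma_\omega-\gamma_{-\omega})\big(U(s)-U_\omega\big).$$
The last equality defines two numbers $U_+$ and $U_-$ that do not depend on $s$.

We claim that every closed interval $B\subset I$ of length $u$ has a sign $\omega$ such that
$$\sup_B|U-U_\omega|\le\epsilon:=C\big(K\lambda^{1/4}+\kappa(u)\big).\tag{10}$$
The function $U$ varies by at most $\kappa(u)$ on $B$. It is therefore enough to bound $S_\omega$ at one point of $B$.

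If $v$ is sharp at a cell with center $s$, then (2) gives
$$|w\cdot x+b-w_e(e\cdot x-s)|\le\lambda|w_e|/c_0\qquad(|x|\le1).\tag{11}$$
We call $\omega=\operatorname{sign}w_e$ the sign of this neuron.

*The case $q=0$.* Apply Lemma 3 to the learned cells in $B$. We obtain a neuron, sharp at a cell with center $s\in B$, such that $|V_j|\le CK\sqrt{\lambda/u}$. It satisfies $|w_e|\ge c_0/\lambda$.

If $|e\cdot x-s|\ge u$, then by (11) its pre-activation has the sign of $\omega(e\cdot x-s)$ and modulus at least $cu/\lambda$. Its output then differs from $\sigma_\infty(\omega(e\cdot x-s))$ by at most $C\lambda/u$. On the remaining slab the difference is bounded. Integrating against $g\,d\mu$, we get
$$|S_\omega(s)|\le CK\sqrt{\lambda/u}+C\lambda/u+C\kappa(u).$$
Since $u\ge\sqrt\lambda$, this proves (10).

*The case $q=1$.* Put $P_\omega(s)=\int\sigma_\infty(\omega(y-s))\,d\nu(y)$. This function is Lipschitz, and $P_\omega'=-\omega S_\omega$ almost everywhere.

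Divide the learned cells in $B$ into five consecutive groups, each with at least $u/(20\lambda)$ cells. Apply Lemma 3 to the first, third and fifth groups. Each resulting neuron satisfies $|V_j|/|w_e|\le CK\lambda/\sqrt u$. By (11) and the bound $|\sigma-\sigma_\infty|\le C\iota\le C\lambda|w_e|$,
$$\Big|\frac{\varphi_{v_j(T)}(x)}{|w_e|}-\sigma_\infty(\omega(e\cdot x-s))\Big|\le C\lambda\qquad(|x|\le1),$$
where $s$ is the center of its cell. Hence $|P_\omega(s)|\le CK\lambda/\sqrt u$.

Two of the three neurons have the same sign $\omega$, and their centers are at least $u/20$ apart. Between these centers, the mean of $S_\omega$ has modulus at most $CK\lambda u^{-3/2}\le CK\lambda^{1/4}$. Since $S_\omega$ varies by at most $C\kappa(u)$ on $B$, this proves (10).

Finally, cover $I$ by a chain of such intervals $B$ in which consecutive intervals meet. If all their signs agree, then $\mathcal E\le2\epsilon$. Otherwise two intervals with different signs meet. Then $|U_+-U_-|\le2\epsilon$, and so $\mathcal E\le4\epsilon$. Averaging over $t$ completes the proof. ∎

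### 4.2 F-Principle: Every Parameter (Theorem 2)

**Proof of Theorem 2.** Here $P_\pm(s)=\int\max\{\pm(x-s),0\}\,d\nu(x)$. Almost everywhere,
$$U=-P_+'=\hat g(0)-P_-' .$$
Thus $P_+-P_-$ is affine with slope $-\hat g(0)$. Also, $P_-(-1)=P_+(1)=0$.

A neuron with $w_j\ne0$ has a kink at $s_j=-b_j/w_j$ and a sign $\omega_j=\operatorname{sign}w_j$. It contributes $|a_jw_j||P_{\omega_j}(s_j)|$ to $\Gamma$. Let $\Gamma_J$ be the contribution of the kinks in the interior of the cell $J$. All other neurons are affine on $J$, so
$$\delta\le\lambda\sum_{s_j\in\operatorname{int}J}|a_jw_j| .$$
Hence each cell contains a kink with $|P_{\omega_j}(s_j)|\le\lambda\Gamma_J/\delta$.

Group the cells into $N$ blocks $B$ of five, and put
$$E_B=|\nu|(\operatorname{int}B)+\sum_{J\subset B}\Gamma_J/\delta,\qquad\text{so that}\qquad\sum_BE_B\le E:=G+\Gamma/\delta .$$
Among the chosen kinks in the first, third and fifth cells of $B$, two have a common sign $\omega(B)$. They are at least $\lambda$ apart. Their difference quotient bounds a mean of $P'_{\omega(B)}$, and this derivative varies by at most $|\nu|(\operatorname{int}B)$ inside $B$. Therefore
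$$\|P'_{\omega(B)}\|_{L^\infty(B)}\le E_B,\qquad\|P_{\omega(B)}\|_{L^\infty(B)}\le6\lambda E_B .$$

Assign the sign $-$ to $(-\infty,-1)$ and the sign $+$ to $(1,\infty)$. Let $x_*\le x^*$ be the first and last points at which the sign changes. At each of them, $P_+$ and $P_-$ are bounded from opposite sides, so $|P_+-P_-|\le6\lambda E$ there. It follows that
$$|\hat g(0)|\,(x^*-x_*)\le12\lambda E .$$

By (7),
$$\int\psi\,d\nu=-\sum_B\int_B\psi'P'_{\omega(B)}\,ds+\hat g(0)\Big(\psi(x_*)+\sum_{\substack{B\subset[x_*,x^*]\\ \omega(B)=-}}\int_B\psi'\,ds\Big).$$
The modulus of the right side is at most $|\hat g(0)|\|\psi\|_\infty+17\lambda E\|\psi'\|_\infty$. Taking $\psi(x)=\exp(-2\pi ikx)$ proves the first assertion.

For (6), use $\Gamma\le|a||\nabla_aL|$, the bound $|a(t)|^2\le2|a(0)|^2+2tL_0$, and Lemma 1. ∎

### 4.3 F-Principle: Any Depth (Theorem 3)

**Proof of Theorem 3.** Index all hidden neurons by $i$, with pre-activations $z_i$ and biases $b_i$. Given a pattern $(\chi_i)$ of zeros and ones, consider the affine network in which neuron $i$ outputs $\chi_iz_i$. In that network, let $D_i$ be the derivative of $h$ with respect to the output of neuron $i$, and put
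$$Z_{ij}=\partial z_i/\partial b_j,\qquad p_i=\partial z_i/\partial x .$$
Switching $\chi_i$ changes $h$ by $\pm D_iz_i$. It therefore changes $\partial_{b_j}h$ by $\pm D_iZ_{ij}$, and $\partial_xh$ by $\pm D_ip_i$.

As $x$ crosses $(-1,1)$, each neuron switches at most once. Let $\mathcal F$ be the set of neurons that switch, and let $x_i$ be their switching points. Perform the switches one at a time in the order of the $x_i$, breaking ties arbitrarily. Evaluate $D_i$, $Z_{ij}$ and $p_i$ in the pattern present when $i$ switches, and absorb the sign of the switch into $D_i$. Outside a finite set of $x$,
$$\partial_{b_j}h(x)=\zeta_j+\sum_{i\in\mathcal F}D_iZ_{ij}\mathbf 1_{x>x_i},\qquad \partial_xh(x)=\text{const}+\sum_{i\in\mathcal F}D_ip_i\mathbf 1_{x>x_i},$$
where $\zeta_j$ is the value of $\partial_{b_j}h$ in the first pattern. Integrating the first identity against $\nu$ gives
$$\sum_{i\in\mathcal F}D_iU(x_i)Z_{ij}=\partial_{b_j}L-\zeta_j\,\partial_\beta L,\qquad j\in\mathcal F.\tag{12}$$

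We have $Z_{ii}=1$. For $j\ne i$, the entry $Z_{ij}$ vanishes unless $j$ lies in an earlier layer than $i$. Thus $Z=(Z_{ij})_{i,j\in\mathcal F}$ satisfies $(Z-\mathrm{Id})^{H-1}=0$.

Whatever the patterns, $Z-\mathrm{Id}$, $p$ and $\zeta$ are dominated entrywise by products of the matrices of absolute weights. Their Euclidean norms are therefore at most $C(H,R)$. The finite Neumann series gives $\|Z^{-1}\|\le C(H,R)$. By (12) and the Cauchy–Schwarz inequality,
$$\sum_{i\in\mathcal F}|D_ip_i|\,|U(x_i)|\le C|\nabla L| .$$

The formula for $\partial_xh$ gives $\delta\le\lambda\sum_{x_i\in\operatorname{int}J}|D_ip_i|$ for every cell $J$. Hence $\sum_J\inf_J|U|\le C\lambda|\nabla L|/\delta$, and
$$\int_{-1}^1|U|\,ds\le\lambda\sum_J\Big(\inf_J|U|+|\nu|(J)\Big)\le\lambda\big(G+C\lambda|\nabla L|/\delta\big).$$
The result follows from (7) and $|\hat g(0)|\le|\nabla L|$. ∎

### 4.4 Failure of the F-Principle (Theorem 4)

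We start with a lazy-training lemma. Let $\mu$ be uniform on the unit ball, let $f$ be bounded, and let $\ell_0$ be strictly convex with $\ell_0(0)=0$. Fix the parameters of all hidden layers, and let $\mathcal V$ be the span of the outputs of the last one. The loss is strictly convex and coercive on the finite-dimensional space $\mathcal V$, so it has a unique minimizer $h_{\mathcal V}$ there.

Replace each neuron of the last hidden layer by $N$ copies, and set $a=0$ and $\beta=0$. Call the resulting parameter $\bar\theta$.

**Lemma 4.** Let $T=N^{-2/3}$. As $N\to\infty$, uniformly over trajectories with $|\theta_0-\bar\theta|<1/N$,
$$\|h(\cdot,\theta_0)\|_\infty\to0,\qquad\|h(\cdot,\theta(T))-h_{\mathcal V}\|_\infty\to0,$$
$$\sup_{t\le T}\Big(|\theta(t)-\bar\theta|+\operatorname{dist}_\infty\big(h(\cdot,\theta(t)),\mathcal V\big)\Big)\to0 .$$

*Proof.* Constants here are independent of $N$. Let $\Phi(x,\theta)$ be the output vector of the last hidden layer. For $|\theta-\bar\theta|\le1$,
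$$|\Phi(x,\bar\theta)|\le C\sqrt N,\qquad|\Phi(x,\theta)-\Phi(x,\bar\theta)|\le C\sqrt N\,|\theta-\bar\theta| .$$
Hence $\|h(\cdot,\theta_0)\|_\infty\le CN^{-1/2}$ and $L_0\le C$. By Lemma 1, $|\theta(t)-\bar\theta|\le CN^{-1/3}$ for $t\le T$. So $h(\cdot,\theta(t))$ is within $CN^{-1/6}$ of the function $a(t)\cdot\Phi(\cdot,\bar\theta)\in\mathcal V$.

Choose $a^*$ with $a^*\cdot\Phi(\cdot,\bar\theta)=h_{\mathcal V}$ and $|a^*|\le CN^{-1/2}$. Replacing $a(t)$ by $a^*$ in $\theta(t)$ gives a network within $CN^{-1/3}$ of $h_{\mathcal V}$. Let $L^*$ be the loss of $h_{\mathcal V}$. Convexity of $L$ in $a$ yields
$$\frac d{dt}|a-a^*|^2\le-2\big(L(\theta(t))-L^*-CN^{-1/3}\big).$$
Integrating and using the monotonicity of the loss, we get
$$L(\theta(T))\le L^*+CN^{-1/3}+C/(NT)=L^*+o(1).$$
By (1), the functions $a(T)\cdot\Phi(\cdot,\bar\theta)$ form a minimizing sequence in $\mathcal V$. They therefore converge to $h_{\mathcal V}$. ∎

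**Proof of Theorem 4 (depth).** Let the first layer have the two neurons $\sigma(x+2)$ and $\sigma(x)$. On $[-1,1]$, they produce the fold
$$z(x)=\sigma(x+2)-2\sigma(x)=2-|x| .$$
Let the last hidden layer compute $\sigma(z-1-i/(2\eta))$ for $-1\le i<2\eta$. If $H\ge4$, let each intermediate layer consist of one neuron with output $z$.

The space $\mathcal V$ consists of even functions and contains $\Lambda_\eta$. Since $x$ is orthogonal to even functions, $h_{\mathcal V}=\Lambda_\eta$. Put
$$\mathcal O(\varphi)=\int_{[0,1/4]}\varphi\,d\mu-\int_{[-1/4,0]}\varphi\,d\mu .$$
Then $\mathcal O(f)=\varepsilon/32$, so
$$|\mathcal O(h)|\le\varepsilon/100\quad\Longrightarrow\quad\mathcal E_0\ge\varepsilon/100 .\tag{13}$$
Since $\mathcal O$ vanishes on $\mathcal V$, Lemma 4 with $N$ large proves the assertions up to time $T$.

Now let $H\ge4$. We show that the fold cannot be undone. For every parameter, $h$ is a function of the single second-layer pre-activation
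$$z(x)=W_1\sigma(w_1x+b_1)+W_2\sigma(w_2x+b_2)+b .$$
Put $x_i=-b_i/w_i$ and $\varsigma=-2-W_2w_2/(W_1w_1)$. Let $\mathcal R$ be the open set of parameters with
$$w_1,w_2,W_1>0,\qquad x_1<-\tfrac34,\qquad\max\{|x_2|,|\varsigma|\}<\tfrac1{10\eta}.$$
For large $N$, the trajectory stays in $\mathcal R$ up to time $T$.

In $\mathcal R$, the slope of $z$ is $W_1w_1$ on $(x_1,x_2)$ and $-(1+\varsigma)W_1w_1$ to the right of $x_2$. For $\eta\geq2$, it follows that
$$h(x)=h(x'),\qquad x'=x_2-(1+\varsigma)(x-x_2),\qquad x_2\le x\le\tfrac12 .\tag{14}$$

We claim that there is an absolute constant $c_1>0$ such that, for large $\eta$,
$$\|h-\Lambda_\eta\|_{L^2(\mu)}\ge c_1\qquad\text{on }\partial\mathcal R.\tag{15}$$
At a boundary point with $W_1w_1=0$, we also have $W_2w_2=0$, so $h$ is constant. At any other boundary point, $w_1,w_2,W_1$ are positive. If $x_1=-\frac34$, then $h$ is constant on $[-1,-\frac34]$. In both cases (15) is clear.

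In the remaining case, $\max\{|x_2|,|\varsigma|\}=1/(10\eta)$, and (14) still holds. Since $\Lambda$ is even,
$$\Lambda_\eta(x')=\Lambda(\eta x+\psi(x)),\qquad\psi(x)=\eta\big(\varsigma x-(2+\varsigma)x_2\big).$$
The affine function $\psi$ satisfies $|\psi|\le\frac12$ and $|\psi'|\le\frac1{10}$ on $[\frac14,\frac12]$. One of its two coefficients has modulus at least $\frac1{10}$. Also,
$$\int_0^1|\Lambda(y)-\Lambda(y+s)|^2dy\ge cs^2\qquad(|s|\le\tfrac12).$$
Freezing $\psi$ on each period of $\Lambda_\eta$, we obtain, for large $\eta$,
$$\int_{1/4}^{1/2}|\Lambda_\eta(x)-\Lambda_\eta(x')|^2dx\ge c\int_{1/4}^{1/2}\psi^2\,dx-\frac C\eta\ge c' ,$$
with absolute constants. By (14), the left side is at most $C\|h-\Lambda_\eta\|^2_{L^2(\mu)}$. This proves (15).

Take $\varepsilon<c_1/2$. For large $\eta$ and all $t\ge T$, monotonicity of the loss gives
$$\|h-f\|_{L^2(\mu)}\le\varepsilon/\sqrt3+1/\eta\le\varepsilon .$$
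Hence $\|h-\Lambda_\eta\|_{L^2(\mu)}\le2\varepsilon<c_1$, and the trajectory never leaves $\mathcal R$.

A change of variables in (14) and the Cauchy–Schwarz inequality now give
$$|\mathcal O(h)|\le C\eta^{-1/2}\|h\|_{L^2(\mu)}\le C\eta^{-1/2}\qquad(t\ge T).$$
For $\eta\ge\eta_0(\varepsilon)$, (13) completes the proof. ∎

**Proof of Theorem 4 (loss).** Since $\ell_0$ is not quadratic, there are $y_1<0<y_2$ with $\ell_0'(y_1)/y_1\ne\ell_0'(y_2)/y_2$. Let $\Pi$ be a $1$-periodic step function with values $y_1,y_2$ and mean zero. Define
$$\bar\ell(z)=\int_0^1\ell_0(z+\Pi(y))\,dy .$$
This function is strictly convex and coercive, and
$$\bar\ell'(0)=\frac{y_2\ell_0'(y_1)-y_1\ell_0'(y_2)}{y_2-y_1}\ne0 .$$
Its minimizer $z_*$ is therefore nonzero.

Choose $0<\varepsilon\le|z_*|/3$ and a level $\ell^*$ such that
$$\max_{|y|\le\varepsilon}\bar\ell(z_*+y)<\ell^*<\bar\ell(z_*/2).$$
For a large integer $\eta'$, take
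$$f(x)=-z_*+\varepsilon\Lambda_\eta(x)-\Pi(\eta'x).$$
After decreasing $\varepsilon$ if necessary, $\|f\|_\infty\le1/\varepsilon$.

Let any earlier hidden layers pass $x+2$ through single neurons. Choose the last hidden layer so that $\mathcal V$ is the space of linear splines with knots at the multiples of $1/(2\eta)$. As $\eta'\to\infty$, the loss converges pointwise on $\mathcal V$ to
$$\bar L(\varphi)=\int\bar\ell(\varphi-\varepsilon\Lambda_\eta+z_*)\,d\mu .$$
By convexity, the convergence is locally uniform. The unique minimizer of $\bar L$ is $\varepsilon\Lambda_\eta$, and $\bar L(0)<\ell^*$. Thus, for large $\eta'$:

- $\|h_{\mathcal V}-\varepsilon\Lambda_\eta\|_\infty\le1/(2\eta)$;
- the zero function has loss less than $\ell^*$;
- every $\varphi\in\mathcal V$ with loss at most $\ell^*$ satisfies $\bar L(\varphi)<\bar\ell(z_*/2)$.

For such a function $\varphi$, Jensen's inequality gives $\bar\ell(z_*+\int\varphi\,d\mu)<\bar\ell(z_*/2)$. Consequently,
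$$\Big|\int(\varphi-f)\,d\mu\Big|=\Big|z_*+\int\varphi\,d\mu\Big|>|z_*|/2 .$$

Now apply Lemma 4 with $N$ large. For $t\le T$, the network is uniformly $o(1)$-close to an element of $\mathcal V$. By (1) and monotonicity of the loss, that element has loss at most $\ell^*$. Hence $\mathcal E_0(\theta(t))\ge|z_*|/3\ge\varepsilon$. The remaining assertions follow directly from Lemma 4. ∎

**Remark 1.** The layers in Theorem 4 can be padded to a common width. In the first layer, add neurons with $b<-|w|$. In later layers, add neurons with negative incoming weights and negative bias. These neurons never become active, so the examples also occur in networks of constant width.

**Remark 2.** Lemma 4 also explains two restrictions in Theorem 1. Take the MSE.

First, let all inner weights be parallel to $e$. The network can then learn $\Lambda_\eta(e\cdot x)$ before the linear term $e_2\cdot x$. So the conclusion must be restricted to the direction $e$.

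Second, let $d=1$ and $\sigma=\tanh$, with zero biases. The features are odd, and their span can approximate $\sin2\pi\eta x$ uniformly, because every odd Taylor coefficient of tanh is nonzero. A sufficiently wide network learns such an approximation before the even term $x^2$. So, for smooth activations, a condition linking $m$ to the size of the network cannot be omitted.
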